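# Compute-and-Forward on a Fading Multiaccess Relay Channel: Symmetric-Rate Optimization and Integer Factoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint choice of powers and integer coefficients in the compute-and-forward-at-the-relay scheme of El Soussi, Zaidi and Vandendorpe. The gains are real independent Gaussians, the power limits are equal, and running time is measured in $n=\log\mathrm{snr}$. We show that this two-user problem is equivalent, on average, to integer factoring. It can be solved to within $1/\mathrm{snr}$ bits in randomized polynomial time, with any prescribed inverse-polynomial failure probability, if and only if random integers can be factored in the same sense. If products of two random primes of possibly unequal lengths are hard to factor, every polynomial-time method loses more than any fixed multiple of $\log n$ bits on all but a negligible fraction of channels. We also give an unconditional, tight bound for the coordinate descent proposed for this problem. From channel-independent starts with both amplitudes at least $1/n$ of their limits, $W\le\mathrm{snr}^{3/8}$ equally divided iterations yield at most $n/8+\frac16\log W+O(\log n)$ bits with high probability. The optimum is $3n/16+O(\log n)$.

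## I. Introduction

In compute-and-forward [2], a receiver decodes an integer combination of lattice codewords. The rate is high when the coefficients are small and nearly proportional to the channel gains. Transmitters that know the channel can improve this match by adjusting their powers.

El Soussi, Zaidi and Vandendorpe [1] developed this idea for two users, a half-duplex relay and a destination. In their first scheme, the relay and the destination each decode one equation. Maximizing the symmetric rate over the powers and both equations is their problem (A). They call it NP-hard without giving a reduction, and propose Algorithm A, which optimizes coefficients and powers alternately. On Gaussian fading channels at 15 dB, it matches their search-based benchmark within three iterations. The method is extended to several relays in [3], and power allocation across fading states is studied in [4].

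For fixed powers, the best equation at one receiver can be found in time polynomial in the number of users and in $\sqrt{\mathrm{snr}}$ [5]. With two users, lattice reduction finds it in time polynomial in $\log\mathrm{snr}$. Niesen and Whiting [6] showed that fixed powers give a poor pre-log, at most $1/8$ in the normalization of [1]. We ask how well the *joint* problem can be solved on typical channels. Worst-case hardness would not answer this question.

### A. Contributions

Let $\mathrm{snr}=2^n$ and let the gains be independent Gaussians, as in the experiments of [1].

1. Problem (A) is equivalent on average to factoring random integers (Proposition 1). One direction is a new algorithm, which is efficient given a factoring routine.
2. Coming within $O(\log n)$ bits of the optimum, on even an inverse-polynomial fraction of channels, suffices to factor an inverse-polynomial fraction of the products of two large primes of suitable lengths (Proposition 2).
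3. We determine, up to $O(\log n)$, the rate of Algorithm A as a function of the number of restarts, for channel-independent starts with amplitudes at least $1/n$ (Proposition 3). From full power and with polynomially many iterations, it attains asymptotically two thirds of the optimum. This result needs no hardness assumption.

The link with arithmetic is the approximation of a real number by a ratio $a_1a_2/(a_3a_4)$. Blomer, Bourgain, Radziwiłł and Rudnick [7] found the optimal exponent for this approximation in their work on billiard spectra; see also [8]. The pre-log $3/16$ follows from their theorem and Lemma 1 below. We need an estimate that loses only logarithmic factors, and obtain it by combining their second-moment argument with a device from [9], [10].

Factoring has appeared in other low-dimensional optimization problems. Schulz and Telha [11] reduce it to worst-case two-item joint replenishment. Ross and Selinger [12] combine lattice enumeration with a factoring oracle for circuit synthesis. We know of no earlier average-case hardness result for compute-and-forward.

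All results are asymptotic in the SNR. They concern problem (A), not the capacity of the channel or the second scheme of [1].

### B. Outline and Notation

Section II gives the model and relates rates to rational approximations. Section III contains the reductions to and from factoring, and Section IV analyzes coordinate descent. Section V gives an example, and Section VI concludes.

We write $\log$ for $\log_2$, $|\cdot|$ for the Euclidean norm, and $\circ$ for the entrywise product. For plane vectors, $\mathbf u\wedge\mathbf v=u_av_b-u_bv_a$ and
$$\operatorname{dist}(\mathbf u,\mathbf v)=\frac{|\mathbf u\wedge\mathbf v|}{|\mathbf u||\mathbf v|}.$$
This is a metric on the circle of lines through the origin, comparable to the angle. An integer vector is *primitive* if its entries are coprime. The notation $x\ll y$ means $x=O(y)$. Constants may depend on the fading variances and on fixed exponents. Throughout, $n$ is a large even integer.

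## II. Preliminaries and System Model

### A. Preliminaries from Number Theory

We use the following standard facts.

**(P1)** For $V\ge1$, we have $\int_{-V}^{V}|\sum_{m\le L}b_mm^{is}|^2ds\ll(V+L)\sum|b_m|^2$ [13, Thm. 9.1].

**(P2)** There is an absolute $\delta\in(0,1)$ such that $|\sum_{M<m\le2M}m^{is}|\ll M^{1-4\delta}$ for $M^{1/3}\le|s|\le M^5$. For $|s|\le M^{1/2}$, compare the sum with an integral. Otherwise, use van der Corput's derivative tests [14, Thms. 5.9, 5.11, 5.13].

**(P3)** For $2\le y\le H$, the number of positive integers up to $H$ with no prime factor above $y$ is $\ll H\exp(-\ln H/(2\ln y))$ [15, Thm. III.5.1].

**(P4)** The integer points of a rational convex polygon can be listed in polynomial time per point, by [16] and bisection. Primality is decidable in polynomial time [17].

### B. System Model

Users $a,b$ reach the relay through $\mathbf h_r=(h_{ar},h_{br})$ and the destination through $\mathbf h_d=(h_{ad},h_{bd})$. The relay-to-destination gain is $h_{rd}$. The five gains, collected in $\mathbf h$, are independent zero-mean Gaussians with fixed positive variances. All nodes have the same power limit. Put $S=\mathrm{snr}=2^n$ and $T=\sqrt S$.

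The effective noise for coefficients $\mathbf k$ on a channel $\mathbf g$ is
$$N(\mathbf k,\mathbf g)=|\mathbf k|^2-\frac{S(\mathbf g^T\mathbf k)^2}{1+S|\mathbf g|^2}=\frac{|\mathbf k|^2+S(\mathbf k\wedge\mathbf g)^2}{1+S|\mathbf g|^2}.\tag{1}$$
A triple $(\boldsymbol\beta,\mathbf k,\mathbf t)$ is *feasible* if $\boldsymbol\beta\in[-1,1]^2$, $\mathbf k,\mathbf t\in\mathbb Z^2$ and $\mathbf k\wedge\mathbf t\neq0$. The relay uses full power, which is optimal. By [1, Prop. 1], the triple achieves the symmetric rate
$$R=\tfrac14\log^+\frac1\nu,\qquad \nu=\max\Big\{N(\mathbf k,\boldsymbol\beta\circ\mathbf h_r),\ N(\mathbf t,\boldsymbol\beta\circ\mathbf h_d),\ \frac1{1+Sh_{rd}^2}\Big\}.$$
Problem (A) is to find the maximum $R^\star$ and a triple attaining it.

A *solver* is a randomized polynomial-time algorithm that receives the gains truncated to $8n$ binary places and returns a feasible triple. Its *loss* is $R^\star-R$, evaluated on the true channel. Probabilities are over the channel and the solver's coins.

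For $\mathbf g\ne\mathbf 0$, (1) gives
$$|\mathbf k|^2\max\Big\{\frac1{1+S|\mathbf g|^2},\operatorname{dist}(\mathbf k,\mathbf g)^2\Big\}\le N(\mathbf k,\mathbf g)\le|\mathbf k|^2\Big(\frac1{S|\mathbf g|^2}+\operatorname{dist}(\mathbf k,\mathbf g)^2\Big).\tag{2}$$
The quadratic form $N(\cdot,\mathbf g)$ has determinant $(1+S|\mathbf g|^2)^{-1}$. By Minkowski's theorem and Hadamard's inequality,
$$\min_{\mathbf k\ne\mathbf 0}N(\mathbf k,\mathbf g)\ll\frac1{T|\mathbf g|},\qquad N(\mathbf k,\mathbf g)N(\mathbf k',\mathbf g)\ge\frac1{1+S|\mathbf g|^2}\quad\text{if }\mathbf k\wedge\mathbf k'\neq0.\tag{3}$$

### C. Rates and Rational Approximations

Define the cross-ratio
$$\theta=\frac{h_{ar}h_{bd}}{h_{br}h_{ad}}.$$
The variable $\ln|\theta|$ has a bounded density, because $\ln|h_{ar}|$ does. For $\kappa\ge2$, let $\mathcal G_\kappa$ be the set of channels whose five gains have modulus in $[1/\kappa,\kappa]$. Then $\Pr(\mathbf h\notin\mathcal G_\kappa)\ll1/\kappa$, and $\kappa^{-4}\le|\theta|\le\kappa^4$ on $\mathcal G_\kappa$.

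Integers $(p,q)$ form an *$(X,Y)$-pair* if $1\le p,q\le X$ and $\big|p-|\theta|q\big|\le Y$.

**Lemma 1.** Let $\mathbf h\in\mathcal G_\kappa$.

(a) Suppose a feasible triple has $\nu\le Q^2/S$. Put
$$X=4\kappa^2Q^2,\qquad Y=\kappa^3X/T,\tag{4}$$
and assume $Y<\kappa^{-4}$. Then $|\mathbf k|,|\mathbf t|\le\sqrt X$, and $(|k_at_b|,|k_bt_a|)$ is an $(X,Y)$-pair.

(b) Suppose $\mathbf k,\mathbf t$ have nonzero entries and norms at most $H$. If $\mathbf k\wedge\mathbf t\ne0$ and $|k_at_b/(\theta k_bt_a)-1|\le\eta$, then some feasible $\boldsymbol\beta$ gives $\nu\le H^2(\kappa^2/S+\eta^2)$.

**Proof:** (a) The norm bounds follow from (2). Also $\nu<1$, so $\boldsymbol\beta\ne\mathbf0$. Consider
$$\mathbf A=\begin{pmatrix}h_{ar}k_b&-h_{br}k_a\\ h_{ad}t_b&-h_{bd}t_a\end{pmatrix}.$$
By (2), each entry of $\mathbf A\boldsymbol\beta$ has modulus at most $\kappa|\boldsymbol\beta|Q/T$. The singular values of $\mathbf A$ are therefore at most $\sqrt2\kappa Q/T$ and $\sqrt2\kappa\sqrt X$. Since $\det\mathbf A=h_{br}h_{ad}(k_at_b-\theta k_bt_a)$, we get $|k_at_b-\theta k_bt_a|\le Y$.

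The two products cannot both vanish, by feasibility. If just one vanished, the left side would be at least $\kappa^{-4}>Y$.

(b) Take $\boldsymbol\beta$ proportional to $(k_a/h_{ar},k_b/h_{br})$, with largest entry of modulus one. Then $\boldsymbol\beta\circ\mathbf h_r$ is parallel to $\mathbf k$, and
$$|\mathbf t\wedge(\boldsymbol\beta\circ\mathbf h_d)|=|t_a\beta_bh_{bd}|\,\Big|1-\frac{k_at_b}{\theta k_bt_a}\Big|.$$
Thus $\operatorname{dist}(\mathbf t,\boldsymbol\beta\circ\mathbf h_d)\le\eta$. Both effective channels have norm at least $1/\kappa$, so (2) gives the claim. ∎

**Lemma 2.** Let $Y\le1/2$. For any fixed integer, the probability that $\mathbf h\in\mathcal G_\kappa$ and that this integer is an entry of some $(X,Y)$-pair is $\ll\kappa^4Y$.

**Proof:** A given $(p,q)$ confines $\ln|\theta|$ to an interval of length at most $4Y/p$. On $\mathcal G_\kappa$, it also requires
$$\frac1{2\kappa^4}\le \frac pq\le2\kappa^4.\tag{5}$$
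Sum $4Y/p$ over this range, with either entry fixed. ∎

Given integers $M,U$, call $x\in\mathbb R$ *covered* if there are positive integers $a_1,\dots,a_4\le8UMe^{|x|}$ with
$$\Big|\ln\frac{a_1a_2}{a_3a_4}-x\Big|\le M^{-4},\qquad \Big|\ln\frac{a_1}{a_3}\Big|\le|x|+2.$$

**Lemma 3.** Let $A=5/\delta$, let $M$ be large, and let $(\ln M)^A\le U\le M$. In every unit interval, the uncovered points have measure $O(U^{-\delta})$.

**Proof:** It suffices to treat $|x|\le\frac12\ln2$, with $a_1,a_3\in(UM,4UM]$ and $a_2,a_4\in(M,2M]$. Multiplying $a_1$ or $a_3$ by a power of two then handles other $x$.

Choose independently $\xi_1,\dots,\xi_4$ uniform on $(1,2]$, primes $u,v$ uniform on the set $\mathcal P$ of primes in $(U,2U]$, and $\zeta$ uniform on $[-M^{-4},M^{-4}]$. Put $m_i=\lceil M\xi_i\rceil$ and
$$Z_1=\ln\frac{um_1m_2}{vm_3m_4}+\zeta,\qquad Z_0=\ln\frac{u\xi_1\xi_2}{v\xi_3\xi_4}.$$
The density of $\ln(\xi_1\xi_2/\xi_3\xi_4)$ is continuous and positive on $(-2\ln2,2\ln2)$. Hence the density of $Z_0$ is bounded below by an absolute constant on $|x|\le\frac12\ln 2$. The density of $Z_1$ vanishes at uncovered points of that interval. By Plancherel's theorem, it suffices to prove
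$$\int|\varphi_1-\varphi_0|^2ds\ll U^{-\delta},$$
where $\varphi_i$ is the characteristic function of $Z_i$.

Since $|Z_1-Z_0|\ll1/M$, the range $|s|\le M^{1/3}$ contributes $O(1/M)$. Outside it, $|\varphi_0|\ll s^{-4}$ is negligible. Moreover,
$$|\varphi_1|^2\le|F|^8|G|^4\min(1,M^8/s^2),$$
where
$$F(s)=\frac1M\sum_{M<m\le2M}m^{is},\qquad G(s)=\frac1{|\mathcal P|}\sum_{u\in\mathcal P}u^{is}.$$
Apply (P1) to $F^4$, and use $\sum_{m\le x}\tau_4(m)^2\ll x\ln^{15}x$ for the fourfold divisor function. This gives
$$\int_{-V}^V|F|^8ds\ll(1+V/M^4)\ln^{15}M.$$
Summing over dyadic ranges, $|s|>M^5$ contributes $O(M^{-1}\ln^{15}M)$. The set where $|G|\le U^{-\delta}$ contributes $O(U^{-4\delta}\ln^{15}M)=O(U^{-\delta})$.

There remains the set $\mathcal E$ where $M^{1/3}<|s|\le M^5$ and $|G|>U^{-\delta}$. Put $j=\lceil5\ln M/\ln(2U)\rceil$, so that $(2U)^j\ge M^5$ and $U^j\le M^6$. The coefficients of $(|\mathcal P|G)^j$ are at most $j!$ and sum to $|\mathcal P|^j$. By (P1) and $|\mathcal P|\gg U/\ln U$,
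$$\int_{-M^5}^{M^5}|G|^{2j}ds\ll\Big(\frac{2Uj}{|\mathcal P|}\Big)^j\le(C\ln M)^j\le U^{\delta j}.$$
Thus $\mathcal E$ has measure $\ll U^{3\delta j}\le M^{18\delta}$. On $\mathcal E$, (P2) gives $|F|^8\ll M^{-32\delta}$. So $\mathcal E$ contributes $O(M^{-14\delta})$. ∎

**Lemma 4.** There is a constant $C$ such that, for $2^{-\sqrt n}\le\varepsilon\le1/2$,
$$\Pr\big(|R^\star-3n/16|\le C\log(n/\varepsilon)\big)\ge1-\varepsilon.$$

**Proof:** Take $\kappa$ to be a large multiple of $1/\varepsilon$, and let $C'$ be a large constant.

For the upper bound, put $Q=T^{1/4}(\varepsilon/n)^{C'}$. By Lemmas 1(a) and 2, the probability that $\mathbf h\in\mathcal G_\kappa$ and some triple has $\nu\le Q^2/S$ is $\ll\kappa^4XY\ll\kappa^{11}Q^4/T$. This is at most $\varepsilon/4$.

For the lower bound, put $M=\lceil T^{1/4}\rceil$ and $U=\lceil(n/\varepsilon)^{C'}\rceil$. Outside an event of probability $O(1/\kappa+U^{-\delta}\ln\kappa+1/T)\le\varepsilon/2$, we have $\mathbf h\in\mathcal G_\kappa$, and $\ln|\theta|$ is covered and exceeds $1/T$ in modulus. Then $a_1a_2\ne a_3a_4$. Take
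$$\mathbf k=(a_1\operatorname{sgn}\theta,\ a_3),\qquad\mathbf t=(a_4,a_2).\tag{6}$$
Lemma 1(b), with $\eta=2/T$, gives $\nu\le(n/\varepsilon)^{O(1)}S^{-3/4}$. ∎

## III. Symmetric-Rate Optimization and Factoring

### A. Average-Case Equivalence

The following proposition identifies the complexity of problem (A) under Gaussian fading.

**Proposition 1.** The following statements are equivalent.

(i) For every $c>0$, some randomized polynomial-time algorithm completely factors a uniformly random integer in $[1,2^m)$ with probability $1-O(m^{-c})$.

(ii) For every $c>0$, some solver has loss at most $1/S$ with probability $1-O(n^{-c})$.

(iii) There is a $c_0>0$ such that, for every $c>0$, some solver has loss at most $c_0\log n$ with probability $1-O(n^{-c})$.

The channel determines a short list of candidates for the products $k_at_b$ and $k_bt_a$. What remains is to split these products. Conversely, an integer can be hidden in $\theta$ so that every good triple splits it.

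**Proof:** Clearly (ii) implies (iii).

**(i) implies (ii).** Choose powers of two $\kappa\approx n^c$ and $Q\approx2^{n/8}n^C$. By Lemma 4, for suitable $C$ and with probability $1-O(n^{-c})$, we have $\mathbf h\in\mathcal G_\kappa$ and an optimal triple has $\nu\le Q^2/S$. Define $X,Y$ by (4), so that $XY=n^{O(1)}$. Let $\hat\theta$ be the cross-ratio of the truncated gains.

> **Algorithm F**
> 1. List all integers $1\le p,q\le X$ with $\big|p-|\hat\theta|q\big|\le2Y$.
> 2. Factor every listed $p$ and $q$.
> 3. For each listed pair, form all $\mathbf k,\mathbf t$ with $|k_at_b|=p$, $|k_bt_a|=q$ and $\mathbf k\wedge\mathbf t\ne0$. Optimize $\boldsymbol\beta$ for each.
> 4. Return the best triple. If none is found within a polynomial time limit, return any feasible triple.

On $\mathcal G_\kappa$, the list contains every $(X,Y)$-pair and only $(X,3Y)$-pairs. By Lemma 1(a), it therefore includes the products of an optimal triple.

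*Size of the search.* By Lemma 2, the total number of divisors of all listed integers has expectation $\ll\kappa^4XY\ln X=n^{O(1)}$ on $\mathcal G_\kappa$. By Markov's inequality, it is $n^{O(1)}$ except with probability $O(n^{-c})$. With (P4), this bounds the cost of Step 1 and the number of candidates in Step 3.

*Factoring.* Use the algorithm in (i), with $2^m=2X$ and exponent $c'$. Its failure probabilities on the integers up to $X$ sum to $O(Xn^{-c'})$. By Lemma 2, the probability that $\mathbf h\in\mathcal G_\kappa$ and it fails on a listed integer is $\ll\kappa^4XYn^{-c'}$. This is $O(n^{-c})$ for large $c'$.

*Powers.* By (1), scaling $\boldsymbol\beta$ up never increases $\nu$. So we may take $\boldsymbol\beta=(1,x)$ or $(x,1)$, with $|x|\le1$. Each of the two noises is then a quotient of quadratics in $x$. Their maximum is minimized at an endpoint, a stationary point or a crossing. These points are roots of polynomials of degree at most four, and can be found to $8n$ places in polynomial time.

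Finally, $|\nabla_{\mathbf g}N|\le2T|\mathbf k|^2\le S^2$ for every candidate, and $\nu\ge S^{-2}$. Truncating the gains and rounding $\boldsymbol\beta$ thus costs less than $1/S$ bits.

**(iii) implies (i).** Given $m$, put
$$M=2^{2m},\qquad c_1=4c_0+1,\qquad T=M^42^{\lceil c_1\log m\rceil},\qquad n=2\log T.$$

*Step 1) Building a channel.* Let $Z\in[2^{\ell-1},2^\ell)$, where $\ell\le m$, and let $1\le i<\ell$. Draw independent uniform primes
$$u\in(M2^{-i},2M2^{-i}],\qquad v\in(M2^{i-\ell},2M2^{i-\ell}],\qquad w,w'\in(M,2M].$$
Set $p=Zuv$ and $q=ww'$. Both lie in $[M^2/2,4M^2]$. Since $Z<u,v\le M$, they are coprime.

Draw $\theta$ uniformly from $[p/q,\ p/q+1/T]$. Draw the four gains other than $h_{ar}$ uniformly from $[1,2]$, and set $h_{ar}=\theta h_{br}h_{ad}/h_{bd}$. Then $\mathbf h\in\mathcal G_{20}$.

Primes are sampled by rejection, and digits of real variables are drawn as needed. A polynomial time limit adds an error probability of at most $2^{-n}$. The same convention applies in Proposition 2.

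*Step 2) The channel looks typical.* Fix $\ell,i$, and let $Z$ be uniform in its range. The integer $p$ determines $Z$ and $\{u,v\}$. So any one pair $(p,q)$ occurs with probability $\ll m^4/M^4$.

Distinct fractions differ by at least $1/(16M^4)>1/T$, so their intervals are disjoint. Hence $\theta$, and with it $\mathbf h$, has density $\ll m^{4+c_1}$. The Gaussian density is bounded below on $\mathcal G_{20}$.

Let $f_i(Z)$ be the probability that the solver's loss exceeds $c_0\log n$ on the channel built from $Z$ and $i$. Its average over $Z\in[2^{\ell-1},2^\ell)$ is therefore $\ll m^{4+c_1-c}$. Summing over $\ell$ and $i$,
$$\sum_{Z<2^m}\frac1Z\sum_if_i(Z)\ll m^{6+c_1-c}.\tag{7}$$

*Step 3) A good triple splits $Z$.* Suppose $Z=xy$ with $x,y\ge2$, and take $i=\lfloor\log x\rfloor$. Then $xu\in(M,4M)$ and $yv\in(M/4,2M)$. Lemma 1(b), applied to the vectors $(xu,w)$ and $(w',yv)$, shows that the optimal $\nu$ is $O(M^2/S)$.

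Suppose the solver returns $\mathbf k,\mathbf t$ with loss at most $c_0\log n$. Its $\nu$ is then $O(m^{4c_0}M^2/S)$. By Lemma 1(a), all entries have modulus at most $BM$, where $B=O(m^{2c_0})$ is a fixed bound. Moreover, $p'=|k_at_b|$ and $q'=|k_bt_a|$ are positive, and
$$|p'q-pq'|\le q|p'-\theta q'|+q'|\theta q-p|\ll B^2M^4/T\ll1/m.$$
The left side is an integer, so it vanishes. By coprimality, $Zuv$ divides $k_at_b$.

Assume $Z$ has no prime factor up to $4B$. Since $uv>BM$, neither $k_a$ nor $t_b$ is divisible by $uv$. Each is therefore divisible by $u$ or by $v$.

If $\gcd(k_a,Z)$ were $1$ or $Z$, one of $k_a,t_b$ would be divisible by $Z$, and hence by $Zu$ or $Zv$. But
$$\min(Zu,Zv)\ge\min(x,y)M/4>BM,$$
a contradiction. So $\gcd(k_a,Z)$ is a nontrivial factor of $Z$.

*Step 4) Recursion.* Remove the primes up to $4B$ by trial division. Split each remaining composite by trying every $i$, and repeat. At most $m$ splits are needed. A given $Z$ divides the random input with probability at most $1/Z$. By (7), the failure probability is $O(m^{7+c_1-c})$. Since $c$ is arbitrary, (i) follows. ∎

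**Remark 1.** Algorithm F attains the accuracy and success probability in (ii) with any exact factoring routine. It thus runs in quantum polynomial time [18], and in classical time $\exp(O(\sqrt{n\log n}))=\mathrm{snr}^{o(1)}$ [19]. In the other direction, a random $m$-bit RSA modulus takes each value with probability $O(m^22^{-m})$. Statement (iii) would therefore factor almost all RSA moduli.

### B. Hardness on Almost All Channels

Proposition 1 leaves open the possibility of a solver that works on, say, half of the channels. The next proposition addresses such solvers.

**Proposition 2.** There are constants $c,C>0$ with the following property. Let $\Delta\ge0$ and $0<\varepsilon\le1/2$ satisfy
$$D:=\Delta+\log(n/\varepsilon)\le c\sqrt n.$$
Suppose a solver has loss at most $\Delta$ with probability at least $\varepsilon$. Then, for some $\ell_1,\ell_2\in[cn/D,n]$, one call to the solver and polynomial further time suffice to factor the product of independent uniform primes of $\ell_1$ and $\ell_2$ bits, with probability at least $2^{-CD}$.

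We first show that successful outputs usually separate two large primes. We then place the challenge among these primes.

**Proof:** *Step 1) Two large primes.* Choose a power of two $\kappa$ that is a large multiple of $1/\varepsilon$. By Lemma 4, there is a power of two $Q=2^{n/8+O(D)}\ge2^{n/8}$ such that, with probability at least $\varepsilon/2$, we have $\mathbf h\in\mathcal G_\kappa$ and the output has $\nu\le Q^2/S$. Define $X,Y$ by (4). Then $XY=2^{O(D)}$, and Lemma 1(a) applies. These implied constants do not depend on $c$.

Put $y=2^{cn/D}$. Call $p\le X$ *bad* if either of the following holds:

- $p$ is divisible by the square of a prime above $y$;
- $p$ is a product of two integers at most $\sqrt X$, one of which has no prime factor above $y$.

By (P3) and $D\le c\sqrt n$, the number of bad integers is
$$\ll X\big(1/y+e^{-D/(16c)}\big)\ll X2^{-D/(16c)}.$$
By Lemma 2, the probability that $\mathbf h\in\mathcal G_\kappa$ and some $(X,Y)$-pair has a bad entry is $\ll\kappa^4XY2^{-D/(16c)}$. For small $c$, this is at most $\varepsilon/4$.

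So, with probability at least $\varepsilon/4$, the solver succeeds as above and $p=|k_at_b|$ is not bad. The largest prime factors $\pi_1$ of $k_a$ and $\pi_2$ of $t_b$ then exceed $y$. Also $\pi_2\nmid k_a$, since $\pi_2^2\nmid p$. Hence
$$\pi_1\pi_2\mid p,\qquad\gcd(k_a,\pi_1\pi_2)=\pi_1.\tag{8}$$
Fixing the most likely bit lengths $\ell_1,\ell_2$ of these primes leaves an event $\Omega$ of probability at least $\varepsilon/(4n^2)$.

*Step 2) The factoring algorithm.* Given $Z=\pi_1\pi_2$, draw successively and uniformly:

- $p$ among the multiples of $Z$ in $[1,X]$, giving up if there are none;
- an integer $q\in[1,2\kappa^4p]$;
- $\theta$ from the set where $\big|p-|\theta|q\big|\le Y$;
- the four gains other than $h_{ar}$, each from $\{x:1/\kappa\le|x|\le\kappa\}$.

Set $h_{ar}=\theta h_{br}h_{ad}/h_{bd}$, run the solver, and return $\gcd(k_a,Z)$.

*Step 3) Success probability.* Partition $\Omega$ by the value of $(\pi_1,\pi_2,p,q)$, where $q=|k_bt_a|$. There are at most $\pi_j$ primes with the same bit length as $\pi_j$. So the factoring experiment selects a given tuple with probability at least
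$$\frac1{\pi_1\pi_2}\cdot\frac{\pi_1\pi_2}X\cdot\frac1{2\kappa^4p}.$$
Given this tuple, $\mathbf h$ has density $\gg\kappa^{-7}q/Y$ at every channel in the corresponding part of $\Omega$. By (5), the product of these two bounds is
$$\gg\frac{\kappa^{-15}}{XY}=2^{-O(D)}.$$
The Gaussian density is bounded above, and the solver's coins have the same law in both experiments. Thus the experiment selects a tuple and lands in its part of $\Omega$ with total probability at least $2^{-O(D)}\Pr(\Omega)\ge2^{-CD}$. On this event it returns $\pi_1$, by (8). ∎

**Remark 2.** Assume that every randomized polynomial-time algorithm factors a product of two random primes with probability $n^{-\omega(1)}$, uniformly over bit lengths in $[\sqrt n,n]$. Apply Proposition 2 with $\Delta=c_0\log n$ and $\varepsilon$ any inverse polynomial. It follows that, for every solver and every $c_0$,
$$\Pr\big(\text{loss}>c_0\log\log\mathrm{snr}\big)=1-n^{-\omega(1)}.$$

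## IV. Limits of Coordinate Descent

An iteration of Algorithm A in [1] has two steps. The *integer step* minimizes $\nu$ over feasible $(\mathbf k,\mathbf t)$ for fixed $\boldsymbol\beta$. The *power step* minimizes $\nu$ over $\boldsymbol\beta$ for fixed $(\mathbf k,\mathbf t)$. We let both be solved exactly. We take the vectors primitive, since removing a common factor never increases $\nu$.

A *start* is a point $\boldsymbol\beta^0$ with $1/n\le|\beta^0_a|,|\beta^0_b|\le1$. Full power is one example.

**Proposition 3.** There is a constant $C$ such that the following hold with probability $1-o(1)$, for any integer $1\le W\le S^{3/8}$.

(a) Run at most $J$ iterations from each of $L$ starts chosen independently of $\mathbf h$, where $LJ\le W$. Every rate found is at most
$$\frac n8+\frac16\log W+C\log n.$$
This remains true if the steps after the first integer step are replaced by arbitrary updates of the same variables that do not increase $\nu$.

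(b) With $W$ independent uniform starts and one iteration each, the best rate is at least
$$\frac n8+\frac16\log W-C\log n.$$

After one integer step, each equation is useful only on a short arc of amplitude ratios. We show that a run rarely reaches a good pair of equations unless it starts near that pair.

**Proof:** Put $\kappa=\lceil\log n\rceil$. We work on the event that $\mathbf h\in\mathcal G_\kappa$ and $|\theta-1|\ge1/n$, which has probability $1-o(1)$. Write $x\lesssim y$ if $x\le n^{O(1)}y$. The exponents do not depend on the constants $C_1,C_2,C_3$ used in part (b).

Let $c_r(\mathbf k)$ and $c_d(\mathbf t)$ be the lines through $(k_a/h_{ar},k_b/h_{br})$ and $(t_a/h_{ad},t_b/h_{bd})$. Entrywise multiplication by $\mathbf h_r$ or $\mathbf h_d$ changes distances by a factor of at most $\kappa^2$. By (2), $\nu\le Q^2/S<1$ implies
$$|\mathbf k|,|\mathbf t|\lesssim Q,\qquad\operatorname{dist}(\boldsymbol\beta,c_r(\mathbf k))\lesssim\frac Q{T|\mathbf k|},\qquad\operatorname{dist}(\boldsymbol\beta,c_d(\mathbf t))\lesssim\frac Q{T|\mathbf t|}.\tag{9}$$

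At a start, both effective channels have norm $\gtrsim1$. By (3), each receiver has a vector with noise $\lesssim1/T$. By (2), these vectors are within distance $\lesssim T^{-1/2}$ of the respective effective channels. Those channels are at distance $\gtrsim1$ from each other, since $|\theta-1|\ge1/n$. The two vectors are therefore not parallel, and
$$\nu\lesssim1/T\quad\text{from the first integer step onward.}\tag{10}$$

**Part (a).** Fix one start.

*Step 1) How far a run travels.* To each relay vector $\mathbf k$ used in the run, attach the arc with center $c_r(\mathbf k)$ and radius $\Lambda/|\mathbf k|$. By (9) and (10), we can take $\Lambda=n^{O(1)}T^{-1/2}$ so that this arc contains the direction of $\boldsymbol\beta$ both before and after the iteration using $\mathbf k$. The union $\Gamma$ of these arcs is connected.

Let $\gamma$ be the length of $\Gamma$. Let $\mathbf k^\circ$ be the shortest relay vector used, and put $\varrho=\Lambda/|\mathbf k^\circ|$. We claim that
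$$\gamma\lesssim J/T+\varrho.\tag{11}$$

Nonparallel vectors with norms in $[K,2K)$ have centers $\gtrsim K^{-2}$ apart. So $\lesssim1+\gamma K^2$ such centers lie in $\Gamma$. Summing over dyadic $K$, the arcs of vectors shorter than a threshold $K_*$ have total length $\lesssim\varrho+\gamma\Lambda K_*$. The other arcs have total length $\ll J\Lambda/K_*$.

Choose $K_*=T^{1/2}n^{-C'}$, with $C'$ large enough that the term containing $\gamma$ is at most $\gamma/2$. This proves (11). As $J\le T^{3/4}$, it also gives $\gamma\lesssim T^{-1/4}$.

*Step 2) The final triple.* Suppose the run ends at $(\boldsymbol\beta,\mathbf k,\mathbf t)$ with $\nu\le Q^2/S$, where $Q=z\sqrt T$ and $z\le1$. Let $K_0,K_1,K_2$ be the norms of $\mathbf k^\circ,\mathbf k,\mathbf t$, rounded down to powers of two. By (9), $K_1,K_2\lesssim Q$ and
$$\operatorname{dist}(c_r(\mathbf k),c_d(\mathbf t))\lesssim\eta:=\frac Q{T\min(K_1,K_2)}.$$
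Both centers are within $\lesssim T^{-1/4}$ of $\boldsymbol\beta^0$. Hence $|k_a/k_b|$, $|t_a/t_b|$ and their reciprocals are $\lesssim1$.

For fixed $\mathbf k,\mathbf t$ with this property, the centers are spanned by the independent Gaussian vectors $(k_ah_{br},k_bh_{ar})$ and $(t_ah_{bd},t_bh_{ad})$. Their directions have densities $\lesssim1$. For any $\lambda>0$, it follows that
$$\Pr\big(\operatorname{dist}(c_r(\mathbf k),c_d(\mathbf t))\lesssim\eta,\ \operatorname{dist}(c_r(\mathbf k),\boldsymbol\beta^0)\lesssim\lambda\big)\lesssim\eta\lambda.\tag{12}$$

*Step 3) Counting.* Fix $K_0,K_1,K_2$, and distinguish two cases.

Suppose first that $\mathbf k^\circ=\pm\mathbf k$ or $\varrho\le J/T$. By (11), we may take $\lambda=J/T+T^{-1/2}/K_1$. There are $O(K_1^2K_2^2)$ choices of $(\mathbf k,\mathbf t)$. By (12), this case has probability
$$\lesssim K_1^2K_2^2\eta\lambda\lesssim\frac{JQ^4}{T^2}+\frac{Q^3}{T^{3/2}}=Jz^4+z^3.$$

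Otherwise, take $\lambda=T^{-1/2}/K_0$. The centers of $\mathbf k^\circ$ and $\mathbf k$ both lie in $\Gamma$, so
$$1\le|\mathbf k^\circ\wedge\mathbf k|\lesssim\lambda K_0K_1.$$
Given $\mathbf k^\circ$ and the value of this determinant, $\mathbf k$ lies in an arithmetic progression with step $\mathbf k^\circ$. That leaves $O(K_1/K_0)$ choices. In all, $\lesssim\lambda K_0^2K_1^2$ vectors $\mathbf k$ are possible, and this set does not depend on the channel. By (12), this case has probability
$$\lesssim\lambda^2K_0^2K_1^2K_2^2\eta=\frac{K_1^2K_2^2\eta}T\lesssim z^4.$$

Sum over the $O(n^3)$ choices of $K_0,K_1,K_2$ and over the $L$ starts. The total probability is $\lesssim L(z^3+Jz^4)\lesssim Wz^3$. It is $o(1)$ for $z^3=n^{-C''}/W$ with $C''$ large. Outside this event, every run ends with $\nu>z^2/T$, which proves (a).

**Part (b).** We will choose a large $C_3$, then set $C_1=(C_3+1)/3$, and finally choose a large $C_2$. If $W\le n^{C_2}$, the claim follows from (10). Otherwise, put
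$$M=\lceil n^{C_1}T^{1/2}W^{-1/3}\rceil,\qquad U=\lceil n^A\rceil.$$
Then $T^{1/4}\le M\le2n^{C_1-C_2/3}T^{1/2}$.

*Step 1) Many good pairs.* By Lemma 3, Fubini's theorem and Markov's inequality, with probability $1-o(1)$ at least half of the interval of radius $1/T$ about $\ln|\theta|$ is covered. One fraction covers length at most $2M^{-4}$. So at least $M^4/(2T)$ distinct fractions $a_1a_2/(a_3a_4)$ have logarithm within $2/T$ of $\ln|\theta|$.

For each fraction, let $\mathbf k,\mathbf t$ be the primitive parts of the vectors in (6). They have norms $\lesssim M$, and are not parallel since $|\theta-1|\ge1/n$. As in Lemma 1(b), $\operatorname{dist}(c_r(\mathbf k),c_d(\mathbf t))\lesssim1/T$.

Distinct fractions give nonparallel vectors $\mathbf k$. Otherwise, two distinct slopes $a_2/a_4$ would have ratio $1+O(1/T)$. But their ratio differs from one by $\gtrsim M^{-2}$, which is too large once $C_2$ is large.

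*Step 2) Each pair attracts an arc of starts.* Around each $c_r(\mathbf k)$, take the arc of radius
$$\rho=n^{-C_3}T^{-1/2}/M.$$
For large $C_2$, these arcs are disjoint and $\rho\ge1/T$. If a start lies in the arc, (2) gives
$$\nu(\boldsymbol\beta^0,\mathbf k,\mathbf t)\lesssim M^2\rho^2=n^{-2C_3}/T.$$
By (3), replacing either vector by one not parallel to it gives $\nu\gtrsim n^{2C_3}/T$. For large $C_3$, the integer step therefore returns $(\pm\mathbf k,\pm\mathbf t)$. By Lemma 1(b), the power step then gives $\nu\lesssim M^2/S$, which is the claimed rate.

*Step 3) Some start is attracted.* By the bound on $a_1/a_3$, the arcs have slopes of modulus between $\kappa^{-O(1)}$ and $\kappa^{O(1)}$. There, the direction of a uniform start has density bounded below by a constant. One start thus lands in an arc with probability
$$\gg\rho M^4/T\ge n^{3C_1-C_3}/W=n/W.$$
All $W$ starts miss with probability $o(1)$. ∎

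**Remark 3.** With one start and polynomially many iterations, Algorithm A achieves $n/8+O(\log n)$ with high probability, by (a) and (10). It gains no pre-log over fixed powers. Reaching the optimal pre-log $3/16$ takes $\mathrm{snr}^{3/8-o(1)}$ iterations in the setting of (a), whereas Algorithm F takes time $\mathrm{snr}^{o(1)}$. None of this conflicts with the experiments at 15 dB in [1].

## V. Numerical Example

The mechanism can be checked by hand. Let $S=2^{27}$, let $h_{ar}=77/90$, and let the other gains equal one.

At full power, (3) shows that the integer step returns $\mathbf k=(77,90)$ and $\mathbf t=(1,1)$, up to sign. The relay's noise is the bottleneck. It already meets the first lower bound in (2) at maximal power, so the power step cannot reduce it. Algorithm A stops with $\nu\approx90^2/S$, a rate of $3.50$ bits.

Now split $77=7\cdot11$ and $90=9\cdot10$. The triple
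$$\boldsymbol\beta=(10/11,1),\qquad\mathbf k=(7,9),\qquad\mathbf t=(10,11)$$
aligns both receivers. It gives $\nu\approx11^2/S$, a rate of $5.02$ bits.

## VI. Conclusion

Under Gaussian fading, optimizing the powers and equations of two-user compute-and-forward is equivalent on average to factoring. The integers involved have only about $\frac14\log\mathrm{snr}$ bits, so they are easy to factor at practical SNRs. Coordinate descent does not use this arithmetic structure. From the starts considered here, it loses a third of the optimal pre-log unless its number of iterations grows as a power of the SNR.

Proposition 2 excludes, conditionally, a small additive loss. It does not exclude a polynomial-time solver with the optimal pre-log. Whether any classical polynomial-time solver has a pre-log above $1/8$ on typical channels remains open.
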